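# The Cost of Unknown Paths: A Faster Algorithm and Conditional Lower Bounds for Flock's Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Flock localizes datacenter faults by greedy likelihood maximization. Its speed comes from joint likelihood exploration (JLE), which builds an array of the likelihood gains of all links and updates it after each iteration. We study how far this running time can be improved when paths are unknown.

With $N$ switches and one flow per pair, JLE builds the array in time $O(N^3)$ on leaf–spine networks and $O(N^4)$ in general. Under Flock's routing model, a uniformly random shortest path, we build it to inverse-polynomial accuracy in time $N^{\omega+o(1)}$ on every topology of bounded hop count. Here $\omega$ is the exponent of integer matrix multiplication, and no smaller exponent is possible.

On leaf–spine networks, $K$ iterations then cost $N^{\omega+o(1)}+KN^{2+o(1)}$. The second term is optimal for every $K=N^\kappa$ with $0<\kappa\le2$, unless 3-Orthogonal Vectors (3-OV) in small polynomial dimension is truly subcubic. If traffic is instead split evenly at each hop, JLE's cubic first iteration is optimal on three-tier networks, unless 3-OV in logarithmic dimension is truly subcubic. Both conditional bounds use worst-case telemetry, Clos networks with omitted links, and inverse-polynomial precision.

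## 1 Introduction

A datacenter link can drop packets without any switch reporting it, so operators must infer such faults from end-to-end measurements. Passive flow records are plentiful, but multipath routing hides the path that each flow took. One record is then evidence about every link that the flow might have used.

Flock, by Harsh, Meng, Agrawal and Godfrey [1], made likelihood inference on these records practical. It repeatedly marks as failed the link that raises the likelihood most, and JLE keeps the gains of all links up to date. Suppose there are $n$ links and $m$ flows, each flow may use at most $T$ links, and each link may be used by at most $D$ flows. Then $K$ iterations take time

$$O(n+mT+(K-1)DT).\tag{1}$$

This is far below the cost of the earlier exhaustive search [2]. However, it charges separately for every flow and every link that the flow might use, and can greatly exceed the size of the topology and telemetry together. We know of no earlier improvement to (1) for unknown paths, and no lower bound for either main term.

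This paper's contributions are as follows.

- **Inference algorithm.** For uniform shortest-path routing with bounded hop count, we compute all gains to inverse-polynomial accuracy in time $(m+N^\omega)N^{o(1)}$, where $N$ is the number of switches (Theorem 1). The factor $T$ disappears.
- **Optimality of the exponent.** The array of a leaf–spine network can encode any product of 0/1 matrices (Theorem 2). This needs no hardness assumption.
- **Cost of later iterations.** On leaf–spine networks with one flow per pair, $KDT=O(KN^2)$. Finding greedy's output polynomially faster, by any method, would give a truly subcubic algorithm for 3-OV (Theorem 3).
- **Dependence on the routing model.** With per-hop splitting, a polynomially faster first iteration on three-tier networks would give a truly subcubic algorithm for 3-OV in logarithmic dimension (Theorem 4). The path sets are the same as under uniform routing. Only their probabilities differ.

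The last two results are worst-case reductions, and apply to algorithms that follow greedy up to an inverse-polynomial slack.

## 2 Background and Motivation

### 2.1 Problem setup and goals

The network is a simple undirected graph with $N$ switches and $n$ links. A flow $f$ has a source, a different destination, and $r_f$ bad packets among $k_f$ sent. It follows one random shortest path, under one of two forms of equal-cost multipath (ECMP) routing.

- **Uniform routing.** All shortest paths are equally likely. This is the model of [1, Eq. 1].
- **Per-hop routing.** Each switch chooses uniformly among its neighbors that are closer to the destination. This is a case of the weighted variant mentioned in [1, §3.2].

Failures are silent and do not change routes. A *probe* is a flow between adjacent switches, so its path is one known link.

**Likelihood.** Fix rational parameters $0<p_g<p_b<1$ and a prior $0<\rho<1$. Put

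$$\Lambda_f=\Big(\frac{p_b}{p_g}\Big)^{r_f}\Big(\frac{1-p_b}{1-p_g}\Big)^{k_f-r_f},\qquad \pi=\ln\frac{1-\rho}{\rho}.$$

A hypothesis $H$ is a set of links. Let $q_f(H)$ be the probability that the path of $f$ meets $H$. Flock's objective, normalized by the empty hypothesis, is

$$LL(H)=\sum_f\ln\big(1+(\Lambda_f-1)q_f(H)\big)-\pi|H|.$$

The *gain* of a link $l\notin H$ is $\Delta_H(l)=LL(H\cup\{l\})-LL(H)$.

**Definition 1.** An *$\eta$-greedy run* starts at $H=\emptyset$. At each step it may add any link $l\notin H$ with $\Delta_H(l)\ge\max(0,\max\Delta_H)-\eta$. It may stop and output $H$ if $\max\Delta_H\le\eta$.

Flock's search is a $0$-greedy run. Running it on gains with additive error at most $\eta/2$ gives an $\eta$-greedy run.

**Topologies.** A *leaf–spine instance* has a bipartite graph of leaves and spines. Each flow is a probe or joins two leaves with a common spine. The two routing models coincide on these instances.

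A *three-tier instance* has rack–aggregation links within pods, and aggregation–core links. Each flow is a probe or joins racks four hops apart in different pods.

In both cases any links may be omitted. An instance is *simple* if at most one flow joins each pair of switches.

**Conventions.** We use the word RAM, with $m$ and all packet counts polynomial in $N$. The lower bounds use any fixed $\rho$ and

$$p_g=10^{-3},\qquad p_b=10^{-2},$$

which satisfy the parameter condition of [1, Theorem 2].

### 2.2 Reference problems

**Matrix multiplication.** Let $\omega$ be the infimum of the exponents for multiplying two $N\times N$ 0/1 matrices over the integers. We write $N^{\omega+o(1)}$ for time $O(N^{\omega+\varepsilon})$ for every $\varepsilon>0$. It is known that $\omega<2.372$ [6], and a recent preprint gives $\omega\le9/4$ [7].

**Orthogonal vectors.** The input to 3-OV is three lists $\mathcal A,\mathcal B,\mathcal C$, each of $U$ vectors in $\{0,1\}^d$. The question is whether some triple has

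$$\langle a,b,c\rangle:=\sum_y a_yb_yc_y=0.$$

Two kinds of truly subcubic algorithm are relevant [8, 9].

- *Small polynomial dimension:* time $O(U^{3-\varepsilon})$ for $d\le U^\delta$, for some $\varepsilon,\delta>0$.
- *Logarithmic dimension:* time $O(U^{3-\varepsilon})$ for every $d=O(\log U)$, with one $\varepsilon>0$ independent of the hidden constant.

Hardness of 3-OV was traditionally derived from the Strong Exponential Time Hypothesis. That hypothesis and several others were reported refuted in late 2026 [10, 11], and we assume none of them. We know of no truly subcubic algorithm for either form of 3-OV. We state the conditional results as reductions.

## 3 Faster Likelihood Exploration

**Intuition.** Under uniform routing, the number of surviving $s$–$t$ paths through a link $(u,v)$ is a product of a count for $(s,u)$ and a count for $(v,t)$. Every power of that number factors in the same way. If gains were polynomials in it, summing over flows would be a few matrix products.

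The logarithm is close to a polynomial on each short multiplicative range, except near its singularity. The singularity matters only for links that carry most of a flow's surviving paths. There is at most one such link per hop, so we can find these links and treat them separately.

**Theorem 1.** Assume uniform routing, and let every flow have at most $h$ hops. For any hypothesis $H$ and $0<\eta\le1$, all gains $\Delta_H(l)$ can be computed deterministically, with additive error at most $\eta$, in time

$$\big(m+N^{\omega+o(1)}\big)\cdot\mathrm{poly}\big(h,\log(N/\eta)\big).$$

*Proof.* **Path counts.** Let $A$ be the adjacency matrix of the network, and $A_H$ that of the network without $H$. Distances always refer to the full network. Let $\sigma(s,t)$ count shortest $s$–$t$ paths, and let $\nu(s,t)$ count those that avoid $H$, with $\nu(s,s)=1$. These are the $(s,t)$ entries of $A^{\operatorname{dist}(s,t)}$ and $A_H^{\operatorname{dist}(s,t)}$. So $O(h)$ products give all distances and counts for pairs within distance $h$. The counts are at most $N^h$.

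Discard flows with $\nu(s,t)=0$, since they contribute to no gain. A *term* is a quadruple $(s,u,v,t)$ such that $\{u,v\}$ is a link outside $H$,

$$\operatorname{dist}(s,u)+1+\operatorname{dist}(v,t)=\operatorname{dist}(s,t)\le h,$$

and $z:=\nu(s,u)\nu(v,t)\ge1$. Then $z$ is the number of shortest $s$–$t$ paths that avoid $H$ and use this link. For given $s,t$, at most one orientation of a link forms a term.

Write $\sigma=\sigma(s,t)$ and $\nu=\nu(s,t)$. A flow $f$ from $s$ to $t$ contributes to the link's gain the amount

$$\ln\frac{\nu-z+\Lambda_f(\sigma-\nu+z)}{\nu+\Lambda_f(\sigma-\nu)}=\ln(1+c_fz),\qquad c_f=\frac{\Lambda_f-1}{\nu+\Lambda_f(\sigma-\nu)}>-\frac1\nu.\tag{2}$$

It contributes nothing to links that form no term with $s,t$.

**Classes.** Let $\beta=6/5$. A pair $(x,y)$ within distance $h$ that has $\nu(x,y)\ge1$ gets the *class*

$$\big(\operatorname{dist}(x,y),\ \lfloor\log_\beta\nu(x,y)\rfloor\big).$$

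There are $O(h^2\log N)$ classes. Suppose a term has $(s,u)$ in class $(i,a)$ and $(v,t)$ in class $(j,b)$. With $Z=\beta^{a+b}$ we have $Z\le z<1.44Z$. Call the term *light* if $Z\le\nu(s,t)/2$, and *heavy* otherwise.

**Light terms.** Fix the two classes. For a light term, (2) gives $c_fZ>-1/2$. Hence $\lambda_f=c_fZ/(1+c_fZ)$ lies in $(-1,1)$, and

$$\ln(1+c_fz)=\ln(1+c_fZ)+\ln\big(1+\lambda_f(z/Z-1)\big).$$

Since $|\lambda_f(z/Z-1)|<1/2$, truncating the Taylor series of the last logarithm at degree $P$ causes error at most $2^{-P}$. Expand the truncated expression in powers of $z/Z$, and sum over the flows from $s$ to $t$. The result has the form

$$\sum_{k=0}^P C_k(s,t)\,(z/Z)^k.$$

The coefficients depend on $u$ and $v$ only through the fixed classes. Set $C_k(s,t)=0$ unless $\operatorname{dist}(s,t)=i+j+1\le h$ and $Z\le\nu(s,t)/2$.

Let $X_k(s,u)=(\nu(s,u)/\beta^a)^k$ on class $(i,a)$, and $0$ elsewhere. Let $Y_k(v,t)=(\nu(v,t)/\beta^b)^k$ on class $(j,b)$, and $0$ elsewhere. The truncated light terms of the oriented link $(u,v)$ in these classes sum to

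$$\sum_{k=0}^P\sum_{s,t}X_k(s,u)\,C_k(s,t)\,Y_k(v,t)=\sum_{k=0}^P\big(X_k^{\mathsf T}C_kY_k^{\mathsf T}\big)(u,v).$$

Add this over all pairs of classes and both orientations. Each flow contributes at most once to each link, so $P=\lceil\log_2(2m/\eta)\rceil$ keeps the truncation error within $\eta/2$.

**Heavy terms.** Fix $s,t$ and $i,j\ge0$ with $i+j+1=\operatorname{dist}(s,t)$. The values $z$ of the terms with $\operatorname{dist}(s,u)=i$ sum to $\nu(s,t)$. A heavy term has $z>\nu(s,t)/2$, so there is at most one.

Number the oriented links in binary. Let $E_p$ be the adjacency matrix of the oriented links outside $H$ whose $p$th bit is 1. The $(s,t)$ entry of $A_H^iE_pA_H^j$ counts the surviving shortest paths whose $(i+1)$st link has that bit set. If a heavy term exists, its link has $p$th bit 1 exactly when this entry exceeds $\nu(s,t)/2$.

Thus $O(h^2\log N)$ products give one candidate for each $(s,t,i)$. We test whether it is a heavy term, and if so evaluate (2) for every flow from $s$ to $t$. This takes at most $mh$ evaluations. Finally, we subtract $\pi$ from every entry.

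**Precision.** The numerator and denominator of the first fraction in (2) are sums of nonnegative numbers. This remains true when $z$ is replaced by $Z\le\nu/2$. Floating-point arithmetic therefore gives these logarithms, and $\lambda_f=1-1/(1+c_fZ)$, to $w$ binary places in time $\mathrm{poly}(w,h,\log N)$.

Entries of $C_k$, $X_k$ and $Y_k$ have magnitude at most $2^{O(P)}N^{O(1)}$. Hence $w=O(\log(N/\eta))$ keeps the total rounding error within $\eta/2$. A product of matrices with $w'$-bit entries reduces to $O(w'^2)$ products of 0/1 matrices. The number of products, their bit lengths and the work per flow are all $\mathrm{poly}(h,\log(N/\eta))$. ∎

**Corollary 1.** On a simple leaf–spine instance, for any inverse-polynomial $\eta$, an $\eta$-greedy run can be computed in time $N^{\omega+o(1)}+KN^{2+o(1)}$, where $K$ is its number of steps.

*Proof.* Build the first array by Theorem 1, with error $\eta/4$. Then use the updates of [1], each of which takes $O(DT)=O(N^2)$ operations. Updates add increments to the entries and do not amplify the initial error. Computing the increments with $O(\log N)$ bits keeps their total error within $\eta/4$. ∎

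**Comparison with JLE.** Consider one flow per pair of racks. On a three-tier fat-tree, $m=\Theta(N^2)$, $T=\Theta(N)$ and $D=\Theta(N^{3/2})$. JLE spends order $N^3$ on the first array and up to order $N^{2.5}$ on an update. Rebuilding the array by Theorem 1 is asymptotically faster than even that update. On a fully wired two-pod network with $\Theta(N)$ switches in each layer, $mT=\Theta(N^4)$. There Theorem 1 saves a factor $N^{1-o(1)}$ even with schoolbook multiplication.

## 4 Lower Bounds: Analysis

### 4.1 The first array

**Theorem 2.** Let $\alpha\ge2$. If $\Delta_\emptyset$ can be computed with additive error at most 1 in time $O(N^\alpha)$ on simple leaf–spine instances, then $\omega\le\alpha$.

*Proof.* Let $X,Y$ be $M\times M$ 0/1 matrices. Create leaves $s_i,t_j$ and spines $(y,0),(y,1)$, for $i,j,y\in[M]$. Join each $s_i$ to all spines, and each $t_j$ to the spines $(y,Y_{jy})$.

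Whenever $X_{ij}=1$, add a flow from $s_i$ to $t_j$ with $\lceil\log_{10}(100M)\rceil$ packets, all bad. Each flow has $M$ paths and the same ratio $\Lambda\ge100M$. The link from $s_i$ to $(y,1)$ has gain

$$(XY)_{iy}\,\ln\Big(1+\frac{\Lambda-1}{M}\Big)-\pi.$$

The logarithm exceeds 4, so rounding recovers $XY$. The network has $4M$ switches. ∎

### 4.2 Later iterations

An algorithm might find greedy's output without maintaining the array. The next theorem covers such algorithms too.

**Theorem 3.** Fix $0<\varepsilon<\kappa\le2$. Suppose an algorithm returns the output of some $N^{-3}$-greedy run on every simple leaf–spine instance, and takes time $O(N^{2+\kappa-\varepsilon})$ whenever it returns at most $N^\kappa$ links. Then 3-OV with $d\le U^{\varepsilon/16}$ can be solved in time $O(U^{3-\varepsilon/4})$.

The proof is in Appendix A.2. The vectors of $\mathcal A$ become leaves and those of $\mathcal B$ become spines. Greedy is steered through the vectors $c\in\mathcal C$, spending $O(d)$ steps on each. Because the logarithm is concave, these steps lower the gain of link $(a,b)$ in proportion to $\langle a,b,c\rangle$. Greedy leaves its prescribed course exactly when some gain fails to drop.

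Suppose 3-OV in small polynomial dimension is not truly subcubic. Then for every positive $\kappa\in[\omega-2,2]$, Corollary 1 and Theorem 3 show that the optimal exponent for $N^\kappa$ iterations is exactly $2+\kappa$. Bound (1) attains it only for $\kappa\ge1$.

### 4.3 Per-hop routing

Under per-hop routing, a pass over each flow's shortest-path graph still builds $\Delta_\emptyset$ in $O(n+mT)$ operations. On a simple instance with $n$ links this is $O(n^3)$. Under uniform routing, Theorem 1 lowers the cost on three-tier instances to $n^{\omega+o(1)}$.

**Theorem 4.** Fix $0<\varepsilon\le1$. Suppose that for every constant $C$ the following can be done in time $O(n^{3-\varepsilon})$: given a simple three-tier instance with $n$ links and per-hop routing, find a link whose gain $\Delta_\emptyset$ is within $n^{-C}$ of the largest. Then 3-OV in every dimension $d=O(\log U)$ can be solved in time $O(U^{3-\varepsilon/2})$.

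The proof is in Appendix A.3. The link of largest gain is the most likely single failure, so this theorem is not specific to greedy search.

The models differ because a switch's number of next hops depends on the destination. The probability of reaching a core switch can therefore be a trilinear form in the source, the core and the destination. A high-order difference of the logarithm turns several such forms into an orthogonality test.

## 5 Related work

**Fault localization.** The closest work is Flock [1], whose likelihood, greedy search and updates we use. It also proves that unrestricted likelihood maximization is NP-hard, which does not bound the cost of greedy. Sherlock [2] enumerates small hypotheses. 007 [3] and NetBouncer [4] use known paths, and D-Pingmesh [5] estimates a mixture of old and new paths after reconfiguration.

**Centrality.** If the logarithm in (2) were linear, the first array would be a weighted edge betweenness. Brandes's algorithm [12] relies on that linearity. So does Kintali's algorithm [13], which uses $O(N^\omega)$ arithmetic operations per unit of diameter and is the closest precedent for Theorem 1. Coverage centrality [14] is a nonlinear relative that counts pairs with at least one shortest path through a vertex. Theorem 1 allows a different logarithm for each flow. Its split into expanded and directly evaluated terms follows the fast multipole method [15]. Recovering a majority element bit by bit is a standard streaming technique [16].

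**Fine-grained reductions.** Loading one vector per round is a standard way to prove dynamic lower bounds [17]. In Theorem 3, greedy must itself be induced to make the updates, and it cannot undo them. Conditional lower bounds for the output of a greedy procedure are known for minimum-degree ordering [18] and average-linkage clustering [19]. High-precision kernel sums were shown conditionally hard in [20, 21], and the use of high derivatives in Theorem 4 is in the spirit of [21]. Flow contributions cannot be subtracted, so our proof forms the required difference from positive terms only.

## 6 Conclusion

In Flock's routing model with bounded hop count, building the gain array has the same exponent as matrix multiplication, apart from reading the flows. On leaf–spine networks, JLE's updates are already optimal unless 3-OV is truly subcubic. Under per-hop routing, the same holds for its first iteration on three-tier networks, with 3-OV in logarithmic dimension.

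Our speedup is asymptotic and has not been implemented. The conditional bounds do not exclude faster algorithms with constant slack or on typical telemetry. For $K<N^{\omega-2}$, it remains open whether greedy's output can be found faster than its first array.

## Appendix A: Proofs

### A.1 Setting a gain with a probe

A probe $f$ adds $\ln\Lambda_f$ to the gain of its own link and affects no other link. We call this amount the link's *offset*.

**Lemma 1.** Given $\tau$ and $0<\eta<1$ with $|\tau|,1/\eta\le N^{O(1)}$, one can find in polylogarithmic time packet counts $r_f\le k_f\le N^{O(1)}$ such that $|\ln\Lambda_f-\tau|\le\eta$.

*Proof.* A flow with $r$ bad and $e$ good packets has $\ln\Lambda_f=r\lambda_1-e\lambda_2$, where $\lambda_1=\ln10$ and $\lambda_2=\ln(111/110)$. The ratio $\lambda_1/\lambda_2$ is irrational by unique factorization.

We use the following case of Baker's theorem [22, Theorem 3.1]. For logarithms $\lambda_1,\lambda_2$ of fixed positive rationals, there is a constant $C$ such that every nonzero $r\lambda_1-e\lambda_2$ with integer $r,e$ has magnitude at least $(2+|r|+|e|)^{-C}$.

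Let $e_i/r_i$ be the continued-fraction convergents of $\lambda_1/\lambda_2$, and put $\theta_i=r_i\lambda_1-e_i\lambda_2$. The $\theta_i$ alternate in sign, and $|\theta_i|<1/r_{i+1}$. Baker's bound therefore gives $r_{i+1}\le(2r_i)^{O(1)}$.

Take the first $i$ with $r_i\ge2/\eta$. Then $r_i$ and $r_{i+1}$ are polynomial in $N$, and both $|\theta_i|$ and $|\theta_{i+1}|$ lie between $N^{-O(1)}$ and $\eta/2$. Let $\theta$ be one of these two numbers with $\tau/\theta\ge0$. Multiply its packet counts by a positive integer within 2 of $\tau/\theta$. There are $O(\log N)$ convergents to compute, and $O(\log N)$ bits of precision suffice. ∎

### A.2 Proof of Theorem 3

We first encode a 3-OV instance with $|\mathcal A|=|\mathcal B|=M$ and $\mathcal C=(c^1,\dots,c^J)$, where $J=L^2$ and $L\le M$.

**Padding.** Replace each coordinate $y$ by four coordinates $(y,u,v)$ with $u,v\in\{0,1\}$. Their entries are $\mathbf 1[a_y=u]$ in $a$, $\mathbf 1[b_y=v]$ in $b$, and $uv\,c_y$ in $c$. This preserves $\langle a,b,c\rangle$. From now on vectors have length $4d$, every $c$ has a zero entry, and

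$$\sum_y a_yb_y=d\qquad\text{for all }a,b.\tag{3}$$

**Network.** The spines are the vectors $b\in\mathcal B$ and further switches $s_1,\dots,s_{2M}$. There are three kinds of leaves.

- Each $a\in\mathcal A$ is a leaf joined to all spines.
- For $g\in[L]$ and $y\in[4d]$, the *counter* $(g,y)$ is joined to the spines $b$ with $b_y=1$. It is then joined to $s_1,s_2,\dots$ until its degree is $2M$. In particular, it is adjacent to $s_1,\dots,s_L$.
- For $i\in[L]$, the leaf $z_i$ is joined only to $s_i$.

There are at most $9dM$ switches. We call the links $(a,b)$ *candidates* and the link $(z_i,s_i)$ *key $i$*. For $i\le L$, the link from counter $(g,y)$ to $s_i$ is *gate $(g,y,i)$*.

**Flows.** Every link gets a probe, whose offset we set below. There are two other kinds of flow.

- A *data flow* joins $a$ to $(g,y)$ whenever $a_y=1$. It has one packet, which is bad, so $\Lambda_f=10$. It has $2M$ paths.
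- A *lock flow* joins each $z_i$ to each counter. Its only path consists of key $i$ and one gate. All lock flows have the same number $O(d)$ of packets, all good, chosen so that $\ln\Lambda_f=-W$ with $W\ge5d+7$.

This is a simple leaf–spine instance.

A data flow with $k$ failed paths contributes $\varphi(k)=\ln(1+9k/(2M))$. Put $\mu_k=\varphi(k+1)-\varphi(k)$ and $\gamma=1/(5M^2)$. On $[0,2M]$ we have $0<\varphi'\le4.5/M$ and $-\varphi''\ge(9/(20M))^2\ge\gamma$. Hence

$$0<\mu_k\le4.5/M,\qquad \mu_{k-1}-\mu_k\ge\gamma.\tag{4}$$

**The script.** We prescribe an order for the keys and gates. For $i,g\in[L]$, round $j=(i-1)L+g$ has three stages.

- Stage 0 consists of key $i$ if $g=1$, and is empty otherwise.
- Stage 1 consists of the gates $(g,y,i)$ with $c^j_y=1$.
- Stage 2 consists of the gates $(g,y,i)$ with $c^j_y=0$. It is never empty.

A hypothesis is *on script* if it is a prefix of this order, with any order allowed inside a stage. Until further notice, $H$ is on script. Let $k_{g,y}$ be the number of gates of counter $(g,y)$ in $H$.

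**Gains of candidates.** Data flows contribute to candidate $(a,b)$ the amount

$$Q_H(a,b)=\sum_{g,y}a_yb_y\,\mu_{k_{g,y}}.$$

By (4), this never increases along the script. At the start of a round, $k_{g,y}$ does not depend on $y$. So by (3), all candidates have a common value $Q_j$ at the start of round $j$, and a common value $Q_{J+1}$ at the end of the script. For $j=(i-1)L+g$,

$$Q_{j+1}=Q_j-d(\mu_{i-1}-\mu_i)\le Q_j-\gamma.$$

Give every candidate the offset $\pi-Q_{J+1}-\gamma/5$. Its gain at the start of round $j$ is then $\Gamma_j=Q_j-Q_{J+1}-\gamma/5$, and

$$\Gamma_{j+1}\le\Gamma_j-\gamma,\qquad\Gamma_{J+1}=-\gamma/5.\tag{5}$$

At the start of stage 2 of round $j$, its gain is

$$\Gamma_j-(\mu_{i-1}-\mu_i)\langle a,b,c^j\rangle.\tag{6}$$

**Gains of other links.** Give stages 0, 1 and 2 of round $j$ the respective *targets*

$$\Gamma_j+2\gamma/5,\qquad\Gamma_j+\gamma/5,\qquad\Gamma_j-\gamma/5.$$

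By (5), targets decrease by at least $\gamma/5$ from each stage to the next, and all are at least $3\gamma/5$. Since $Q_1=dL\mu_0\le4.5d$, all are at most $4.5d+1$.

If key $i$ is outside $H$, then so is every gate on $s_i$. Lock flows therefore contribute exactly $-4dLW$ to the key's gain. Choose its offset to make that gain equal its target.

Let $n_y$ count the vectors $a$ with $a_y=1$. A gate $(g,y,i)$ outside $H$ has gain

$$\text{offset}-\pi+n_y\mu_{k_{g,y}}-W\cdot\mathbf 1[\text{key }i\notin H].$$

If key $i$ is in $H$, then $k_{g,y}=i-1$. Choose the offset to make the gain equal the gate's target in that case. If key $i$ is outside $H$, the gain is then at most $(4.5d+1)+4.5-W<-1$.

Every remaining link meets no lock flow and at most $M+4dL$ data flows. These contribute at most $18d+4.5$ to its gain. The offset $\pi-18d-6$ keeps the gain below $-1$.

Realize all offsets to within $\gamma/100$ by Lemma 1. Each comparison below has margin at least $\gamma/5$, so it survives these errors and any slack $\eta\le\gamma/100$.

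**Behavior of greedy.** Suppose an $\eta$-greedy run is on script and in round $j$. The remaining links of the current stage have positive gain, so the run cannot stop. They beat all links of later stages, and all links that are not keys, gates or candidates.

In stages 0 and 1, candidates have gain at most $\Gamma_j$, which is below the current target. So the run stays on script.

In stage 2 there are two cases. If no pair is orthogonal to $c^j$, then (4), (6) and monotonicity bound every candidate's gain by $\Gamma_j-\gamma$ throughout the stage. The run again stays on script. If some pair is orthogonal to $c^j$, its candidate has gain $\Gamma_j$ at the start of the stage. This exceeds every remaining target, so the run must add a candidate.

If the whole script is completed, every remaining gain is at most $-\gamma/5$, and the run must stop. Consequently:

- If there is no orthogonal triple, every run outputs exactly the keys and gates, which number at most $5dL^2$.
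- If there is an orthogonal triple, the output of every run contains a candidate.

**Running time.** Take a 3-OV instance with lists of length $U$ and $d\le U^{\varepsilon/16}$. Set

$$N=\lceil\sqrt U\rceil,\qquad M=\lfloor N/(9d)\rfloor,\qquad L=\lfloor N^{\kappa/2}/(9d)\rfloor.$$

For large $U$ we have $1\le L\le M$, $5dL^2\le N^\kappa$ and $N^{-3}\le\gamma/100$.

Split the lists into blocks of sizes $M$, $M$ and $L^2$, repeating vectors to fill the last blocks. There are $O(U^3d^4/N^{2+\kappa})$ triples of blocks. For each, build the instance above in time $N^{2+o(1)}$, adding isolated switches to reach exactly $N$.

Run the assumed algorithm for its time bound $O(N^{2+\kappa-\varepsilon})$. The blocks contain an orthogonal triple exactly when it fails to finish or returns a candidate. Since $\varepsilon<\kappa$, this call dominates the construction time. The total is

$$O(U^3d^4N^{-\varepsilon})=O(U^{3-\varepsilon/4}).\qquad∎$$

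### A.3 Proof of Theorem 4

Let $d=O(\log U)$ and $\ell=\lfloor(\varepsilon/36)\log_2U\rfloor$. After padding with zeros, split the coordinates into $R$ groups of size $\ell$, where $R$ is an odd constant. Write $a^i$ for the restriction of $a$ to group $i$.

Define $\xi:\{0,1\}^{3\ell}\to\{\pm1\}$ to be $+1$ exactly on orthogonal triples of $\ell$-bit vectors. Then $(a,b,c)$ is orthogonal exactly when $\xi(a^i,b^i,c^i)=1$ for every $i$.

**Sources and signs.** A *source* is a triple $s=(a,S,e)$, where $a\in\mathcal A$, $S\subseteq[R]$, and $e\in\{\pm1\}^R$ has product $+1$. Its functions $F_1,\dots,F_R$ on $\{0,1\}^{3\ell}$ are $F_i=e_i\xi$ for $i\in S$, and the constant $F_i=e_i$ otherwise.

Let $Y$ consist of the triples $y=(i,z,I)$ with $i\in[R]$ and $z,I\in\{0,1\}^{3\ell}$. Thus $|Y|=R\,2^{6\ell}=O(U^{\varepsilon/6})$. Write $I=(I_1,I_2,I_3)$ in blocks of $\ell$ bits, and define

$$\alpha_s(y)=F_i(z)(-1)^{I\cdot z+I_1\cdot a^i},\qquad\beta_b(y)=(-1)^{I_2\cdot b^i},\qquad\gamma_c(y)=(-1)^{I_3\cdot c^i}.$$

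Summing over $I$ cancels every $z$ except $z=(a^i,b^i,c^i)$. Hence

$$\sum_{y\in Y}\alpha_s(y)\beta_b(y)\gamma_c(y)=2^{3\ell}\sum_{i=1}^RF_i(a^i,b^i,c^i).\tag{7}$$

**Network.** There are two pods. The racks of the first are the sources, and the racks of the second are the vectors $c\in\mathcal C$.

- The first pod has aggregation switches $(y,\sigma,\tau)$, for $y\in Y$ and $\sigma,\tau\in\{\pm1\}$. Source $s$ is joined to the $2|Y|$ of them with $\sigma=\alpha_s(y)$.
- Each $b\in\mathcal B$ has two cores, $b^+$ and $b^-$. Switch $(y,\sigma,\tau)$ is joined to the one with sign $\sigma\tau\beta_b(y)$.
- The second pod has an aggregation switch called the *hub*, joined to all cores $b^\pm$ and all racks $c$.
- For each $(y,\tau)$ there is a *bypass*, made of one extra core and one extra aggregation switch of the second pod, joined to each other. The core is also joined to $(y,+1,\tau)$ and $(y,-1,\tau)$. The aggregation switch is also joined to the racks $c$ with $\gamma_c(y)\ne\tau$.

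The number of links satisfies $U\le n=O(U|Y|)=O(U^{1+\varepsilon/6})$. Let $l_b$ be the link from $b^+$ to the hub.

**Flows.** Every source sends one flow to every rack $c$, consisting of one bad packet. Such a flow contributes $\varphi(x)=\ln(1+9x)$ to the gain of a link that it uses with probability $x$. There are $O(U^2)$ of these flows.

Every link other than the links $l_b$ also gets a probe with $U^3$ packets, all good. Its gain is then $-\Omega(U^3)$, while every $l_b$ has gain at least $-\pi$. The instance is simple.

**Routing probabilities.** Shortest paths from $s$ to $c$ have four hops and visit the five layers in order. The source splits evenly among its $2|Y|$ neighbors. Switch $(y,\sigma,\tau)$ has $U$ next hops if $\tau=\gamma_c(y)$. Otherwise its bypass also leads to $c$, and it has $U+1$. The only next hop of $b^+$ is the hub.

For each $y$, exactly one switch $(y,\sigma,\tau)$ is adjacent to both $s$ and $b^+$. It has $\tau=\alpha_s(y)\beta_b(y)$. So it forwards to $b^+$ with probability $1/U$ if $\alpha_s(y)\beta_b(y)\gamma_c(y)=1$, and with probability $1/(U+1)$ otherwise. By (7), the flow from $s$ to $c$ uses $l_b$ with probability

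$$x_0+\theta\sum_{i=1}^RF_i(a^i,b^i,c^i),$$

where

$$x_0=\frac14\Big(\frac1U+\frac1{U+1}\Big),\qquad\theta=\frac{2^{3\ell}}{4|Y|\,U(U+1)}.$$

For large $U$, we have $\theta\ge U^{-3}$ and $[x_0-R\theta,\,x_0+R\theta]\subseteq[0,1]$.

**Summing over sources.** Let $E_+$ and $E_-$ be the sums of $\varphi(x_0+\theta\sum_iv_i)$ over the vectors $v\in\{\pm1\}^R$ with product $+1$ and $-1$, respectively. Applying the fundamental theorem of calculus in each coordinate gives

$$E_+-E_-=\int_{[-\theta,\theta]^R}\varphi^{(R)}\Big(x_0+\sum_iw_i\Big)\,dw.$$

Since $R$ is odd, $\varphi^{(R)}(x)=(R-1)!\,(9/(1+9x))^R\ge0.9^R$ on $[0,1]$. Therefore

$$E_+-E_-\ge(1.8\,\theta)^R\ge U^{-3R}.\tag{8}$$

Fix $a,b,c$, and abbreviate $\xi_i=\xi(a^i,b^i,c^i)$. For fixed $S$, as $e$ varies, the vector $(F_i(a^i,b^i,c^i))_i$ ranges once over all sign vectors with product $\prod_{i\in S}\xi_i$. The corresponding flows contribute $E_+$ or $E_-$ to the gain of $l_b$, according to that product.

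If $(a,b,c)$ is orthogonal, the product is $+1$ for all $2^R$ sets $S$. Otherwise it is $+1$ for exactly half of them. Summing over $a$ and $c$ gives

$$\Delta_\emptyset(l_b)=-\pi+2^{R-1}U^2(E_++E_-)+2^{R-1}(E_+-E_-)\cdot\#\{(a,c):\langle a,b,c\rangle=0\}.$$

**Deciding 3-OV.** Call the assumed algorithm with $C=3R+1$. It returns some link $l_b$. By (8), this $b$ belongs to the largest number of orthogonal triples. So an orthogonal triple exists exactly when one contains $b$, which we check in time $O(U^2d)$.

Building the instance takes time $U^{2+o(1)}$. The call takes time

$$O\big(U^{(1+\varepsilon/6)(3-\varepsilon)}\big)=O(U^{3-\varepsilon/2}).\qquad∎$$
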